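# Optimal Joint Beamforming and Antenna Selection with a Node Count Independent of the Array Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies joint beamforming (BF) and antenna selection (AS), together with its robust (RBF) version, where $L$ of $N$ antennas serve $M$ users. Shrestha, Fu and Hong showed that branch and bound (B&B), pruned by a learned classifier of accuracy $\rho$, visits $O(N)$ nodes in expectation and finds the optimum with probability at least $\rho^N$. We improve both quantities. First, for Gaussian fading channels with $L$ proportional to $N$, and with sufficiently small channel errors in the robust case, we give a pruning rule that needs no training and never loses the optimum. Its expected node count is $\exp(O(M^2\log 2M))$, independently of $N$. Second, for arbitrary channels and any $\rho>1/2$, a different use of the classifier raises the success probability to $1-e^{-\sqrt N}$, still with $O(N)$ nodes. Third, the two methods together attain any fixed success probability below one with $O(M^2\log 2M)$ expected nodes.

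## I. Introduction

A base station with fewer radio frequency chains than antennas must decide which antennas to use and how to beamform over them. For a fixed choice of antennas, minimizing power under signal-to-interference-plus-noise ratio (SINR) constraints is well understood [2], [3]. The difficulty lies in the $\binom NL$ possible choices.

Shrestha, Fu and Hong [1] gave an exact B&B algorithm for this problem and accelerated it with a graph neural network that discards nodes. Their main theorem bounds the expected node count by $O(N)$ and the probability of optimality from below by $\rho^N$. Both guarantees deteriorate as the array grows. For $\rho=0.93$ and $N=128$, the second is below $10^{-4}$.

**Contributions.** We remove the dependence on $N$ from both guarantees.

- **Exact Solutions from a Bounded Number of Nodes.** One convex relaxation reduces the search to a family of selections that contains an optimum. Under fading, the expected size of this family is bounded independently of $N$, for both BF and RBF (Theorem 1).
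- **Recovery from Classification Errors.** We use the classifier to reweight nodes. This replaces $\rho^N$ by any prescribed $1-\delta$, with no assumption on the channel and without classifying any node twice (Theorem 2(a)).
- **A Combined Guarantee.** Together, the two methods give a node count that is polynomial in $M$ and independent of $N$ (Theorem 2(b)).

In the table, $\rho$, $\delta$ and the parameter $\chi$ of Assumption 1 are fixed.

| Result | Hypothesis | Expected nodes | Probability of optimality |
|---|---|---|---|
| [1, Theorem 2] | classifier | $O(N)$ | $\ge\rho^N$ |
| Theorem 2(a) | classifier | $O(\log\binom NL)$ | $\ge1-\delta$ |
| Theorem 1 | fading | $\exp(O(M^2\log 2M))$ | $1$ |
| Theorem 2(b) | both | $O(M^2\log 2M)$ | $\ge1-\delta$ |

**Related Works.** The node count in [1] builds on He, Daumé and Eisner [4], and a similar acceleration was later used for sensing and communication [5]. Cheng and Basu give sample complexity bounds and negative results for learned branch-and-cut policies [6], [7].

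The closest precedents for Theorem 1 concern random linear binary programs with $n$ variables and $m$ constraints. Dey, Dubey and Molinaro [8] proved that B&B trees have polynomial size with good probability when $m$ is fixed. Borst, Dadush, Huiberts and Tiwari [9] obtained bounds of the form $n^{O(m)}e^{O(\sqrt{n\cdot\mathrm{gap}})}$. We follow these works in counting solutions of small total reduced cost. Their analyses control all dual vectors at once, at a cost polynomial in $n$. Our new step is a stability argument that avoids this cost for the nonlinear problem at hand. We know of no earlier $N$-independent bound for joint (R)BF&AS.

Our algorithm uses the perspective relaxation [10], applied to beamforming in [11], and safe screening as in [12]. It also uses pipage rounding [13] and Dyer's rounding for knapsack counting [14]. The reweighting and its potential function come from noisy binary search [15]–[17]. Persistent errors are studied in other models in [18], [19]. The part specific to our setting is the construction of distinct nodes that share a label.

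**Notation:** $[N]=\{1,\dots,N\}$ and $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^HY)$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices. Logarithms are natural. A parameter $\chi\ge2$ is fixed throughout. The letter $C$ denotes a quantity $\chi^c$ with $c$ an absolute constant, which may change between occurrences.

## II. Background

### A. Joint (R)BF&AS

Let $H=[h_1,\dots,h_M]\in\mathbb C^{N\times M}$ be the channel matrix and $W\in\mathbb C^{N\times M}$ the beamforming matrix. User $m$ has SINR target $\gamma_m>0$ and noise power $\sigma_m^2>0$. For a row vector $y$, put
$$\psi_m(y)=|y_m|^2/\gamma_m-\sum_{\ell\ne m}|y_\ell|^2-\sigma_m^2 .$$
For $1\le L<N$, the problem of [1] is
$$\begin{aligned}\underset{W}{\text{minimize}}\quad&\|W\|_F^2\\ \text{subject to}\quad&\psi_m\big((h_m+e)^HW\big)\ge0\quad\forall\,\|e\|_2\le\varepsilon_m,\ m\in[M],\\&W\text{ has at most }L\text{ nonzero rows}.\end{aligned}\tag{1}$$
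BF is the case in which all $\varepsilon_m=0$.

Let $p(S)$ be the least power that meets the SINR constraints using only the antennas in $S$. A *selection* is a subset of $[N]$ of size $L$. Solving (1) amounts to minimizing $p$ over selections.

To *evaluate* $S$ is to compute $p(S)$ and a corresponding $W$. For BF this is a second-order cone program (SOCP) [2]. For RBF, semidefinite relaxation is exact under the condition of [3], which [1] assumes. As in [1], we take exact evaluation and exact solution of convex programs as given. We measure complexity by visited nodes, and each evaluation counts as one node.

### B. Existing Guarantees

By [1, Theorem 1], exact B&B solves at most $\binom NL+\sum_{i=2}^{N-L+1}\binom{N-i}{L-1}$ subproblems. With a classifier of accuracy $\rho>1/2$, [1, Theorem 2] gives
$$\mathbb E[\text{nodes}]\le\frac{2N(2\rho-\rho^N)}{2\rho-1}+1,\qquad\Pr(\text{optimal})\ge\rho^N.\tag{2}$$
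The derivation of (2) multiplies probabilities along paths of the tree, so it treats errors at different nodes as independent. That theorem also bounds $\rho$ in terms of the training procedure.

## III. Optimal Joint (R)BF&AS via Screening

### A. Preliminaries: Power as a Function of the Gram Matrix

Write the $n$th row of $H$ as $g_n^H$. Define
$$G(z)=\frac1N\sum_nz_ng_ng_n^H,\qquad G_S=G(\mathbf 1_S)=H_S^HH_S/N,$$
where $H_S$ consists of the rows in $S$.

Suppose $G_S\succ0$. Projecting the beamformers onto the range of $H_S$ preserves feasibility, because the projection fixes the channels and maps each error ball into itself. It does not increase the power. We may therefore write the active rows of $W$ as $H_S(H_S^HH_S)^{-1}Y$ with $Y\in\mathbb C^{M\times M}$. With $u_m=\varepsilon_m/\sqrt N$, this gives $p(S)=f(G_S)/N$, where
$$f(G)=\min_Y\Big\{\operatorname{Tr}(Y^HG^{-1}Y):\ \psi_m\big(Y(m,:)+u_mx^HG^{-1/2}Y\big)\ge0\ \ \forall\|x\|_2\le1,\ \forall m\Big\}.\tag{3}$$

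Set $a=2^{-16}\chi^{-7}$ and $\mathcal G=\{G:aI\preceq G\preceq\chi I\}$.

**Lemma 1.** *There is $u_0=u_0(M,\chi)>0$ with the following property. If $\gamma_m,\sigma_m^2\in[1/\chi,\chi]$ and $0\le u_m\le u_0$ for all $m$, then $f$ is differentiable near $\mathcal G$. Put $\Lambda(G)=-\nabla f(G)$ and*
$$D(G',G)=f(G')-f(G)+\langle\Lambda(G),G'-G\rangle .$$
*Then, for all $G,G'\in\mathcal G$:*

*(a) $\Lambda(G)\succeq I/C$ and $\operatorname{Tr}\Lambda(G)\le CM$.*

*(b) $\|\Lambda(G')-\Lambda(G)\|_F^2/(CM)\le D(G',G)\le C\|\Lambda(G)\|_2\|G'-G\|_F^2$.*

In particular, $f$ is convex on $\mathcal G$. See Appendix A for the proof.

### B. Proposed Screening Procedure

Fix a $\sqrt{a/\chi}$-net $\mathcal V$ of the unit sphere of $\mathbb C^M$ with $|\mathcal V|\le(9\chi/a)^M$. Call an instance *regular* if
$$N\le\chi L,\qquad\gamma_m,\sigma_m^2\in[1/\chi,\chi],\qquad\varepsilon_m\le u_0\sqrt N\qquad\forall m,\tag{4}$$
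$$\|H\|_2^2\le\chi N,\qquad\|H_Sv\|_2^2\ge4aN\quad\text{for all selections }S\text{ and }v\in\mathcal V.\tag{5}$$
The last condition is checked by sorting the numbers $|g_n^Hv|$ once for each $v\in\mathcal V$.

By the triangle inequality, (5) gives $\|H_Sv\|_2\ge\sqrt{aN}$ for every unit vector $v$. Hence $G(z)\in\mathcal G$ throughout
$$\mathcal P=\Big\{z\in[0,1]^N:\sum_nz_n=L\Big\},$$
which is the convex hull of the indicator vectors of selections.

The procedure outputs a family $\mathcal F$ of selections. For an irregular instance, $\mathcal F$ contains all selections. For a regular instance, there are three steps. Ties are resolved by a fixed measurable rule.

*1) Relaxation.* Let $\bar z$ minimize $f(G(z))$ over $\mathcal P$, and put $\bar G=G(\bar z)$. For BF this is one SOCP, with objective $\sum_n\|W(n,:)\|_2^2/z_n$. For RBF it is one smooth convex program. Take $\bar z$ to be a vertex of $\{z\in\mathcal P:G(z)=\bar G\}$, so that at most $M^2+1$ coordinates are fractional. Define
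$$\Lambda=\Lambda(\bar G),\qquad s_n=g_n^H\Lambda g_n,\qquad\tau=\min\{s_n:\bar z_n>0\}.$$
By first-order optimality, $\bar z$ maximizes $\sum_nz_ns_n$ over $\mathcal P$. Therefore
$$s_n>\tau\Rightarrow\bar z_n=1,\qquad s_n<\tau\Rightarrow\bar z_n=0.\tag{6}$$

*2) Rounding.* Start from $z=\bar z$. Choose two fractional coordinates and shift mass between them until one becomes integral. Of the two directions, use the one with the smaller resulting $\|G(z)-\bar G\|_F$. Repeat until $z$ is the indicator of a selection $\hat S$. Evaluate $\hat S$ and put
$$\Delta=N\big(f(G_{\hat S})-f(\bar G)\big).$$

*3) Screening.* If $\Delta=0$, then $\hat S$ is optimal and we set $\mathcal F=\{\hat S\}$. Otherwise,
$$\mathcal F=\Big\{S:\ |S|=L,\ \sum_{n\in S\triangle\hat S}\big\lfloor N|s_n-\tau|/\Delta\big\rfloor\le N\Big\}.\tag{7}$$

**Lemma 2.** *For a regular instance:*

*(a) If $\Delta>0$, then $\mathcal F$ contains every optimal selection.*

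*(b) We have $\tau\le CM$. Moreover, for a deterministic $\omega=CM^4\ge1$, every $S\in\mathcal F$ satisfies*
$$\sum_{n\in S\triangle\hat S}|s_n-\tau|\le\omega\|\Lambda\|_2/N .$$

See Appendix B for the proof.

The costs in (7) are integers. A dynamic program over antenna index, cardinality and cost therefore counts the members of $\mathcal F$ in any B&B node with $O(N^3)$ arithmetic operations. In particular, $\mathcal F$ can be listed with polynomial delay and without further convex programs.

### C. Optimality and Complexity

**Assumption 1.** *Condition (4) holds. The channel is $H=H_0+\Xi$, where $\Xi$ has i.i.d. $\mathcal{CN}(0,1)$ entries and is independent of $H_0$. In addition, $\Pr(\|H\|_2^2>\chi N)\le2^{-N}$.*

For $M\le N$, the standard Gaussian norm bound shows that the i.i.d. Rayleigh model used in [1] meets the channel conditions with an absolute constant $\chi$. More generally, $\chi=O(\kappa)$ suffices for any circular Gaussian channel with $I\preceq\operatorname{Cov}(\operatorname{vec}H)\preceq\kappa I$ and $\|\mathbb EH\|_2^2\le\kappa N$. This includes correlated and Rician fading.

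**Theorem 1.** *Let $Z=|\mathcal F|$.*

*(a) For every instance, screening followed by evaluation of all members of $\mathcal F$ solves (1) exactly and visits at most $Z+2$ nodes.*

*(b) Under Assumption 1,*
$$\mathbb E[Z]\le\exp\big(CM^2\log(2M)\big).$$

The proof is in Appendix C. By Lemma 2, only antennas whose scores $s_n$ lie within $O(1/N)$ of $\tau$ can change status. The obstacle is that $\Lambda$ and $\tau$ depend on those same antennas. We show that, once all but $k$ rows of $H$ are fixed, the relevant values of $(\Lambda,\tau)$ are approximated well enough by a list whose length does not depend on $N$.

**Remark 1.** The exact B&B of [1] does not satisfy such a bound. Consider BF with fixed $M$, $N=2L$ and i.i.d. Rayleigh fading, and let $A^\star$ be optimal. For a small constant $\eta>0$, with probability tending to one, the instance is regular and $\operatorname{Tr}G_B\le a/2$ whenever $|B|\le\eta N$. This follows from Appendix C and the law of large numbers. Then
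$$G_{[N]\setminus B}=G_{A^\star}+G_{[N]\setminus A^\star}-G_B\succeq G_{A^\star}+(a/2)I.$$
The lower bound that [1] uses at a node with excluded set $B$ is $p([N]\setminus B)$, which is thus below $p(A^\star)$. No node of depth at most $\eta N$ can be fathomed, so zero tolerance requires $2^{\Omega(N)}$ nodes.

## IV. Accelerated Joint (R)BF&AS via a Node Classifier

### A. Preliminaries: Node Classification

A node is a pair $(A,B)$ of disjoint sets of included and excluded antennas. It *contains* a selection $S$ if $A\subseteq S$ and $B\cap S=\emptyset$. It is *inner* if it contains at least two selections. As in [1], fix an optimal selection $A^\star$ and call a node *relevant* if it contains $A^\star$.

**Assumption 2.** *There is a known $\rho\in(1/2,1)$ with the following property. When an inner node is classified for the first time, the verdict is correct with probability at least $\rho$, conditionally on the instance and on all earlier verdicts.*

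Independent errors of probability at most $1-\rho$ satisfy this assumption. Nothing is assumed about repeated queries, since a trained network would repeat its mistakes.

### B. Proposed Search

To *query* an inner node, we call the classifier. To query any other node, we evaluate its selection, if it has one, and record the answer "irrelevant."

Given $\delta\in(0,1)$, put
$$\beta=2\rho-1,\qquad c_\rho=\log\frac3{2+2\sqrt{\rho(1-\rho)}},\qquad T=\Big\lceil\frac{\log(2Z/\delta)}{c_\rho}\Big\rceil .$$
Let $r$ be the least positive integer such that
$$(T+2^r)\exp(-\beta^22^{r-1})\le\delta/2.\tag{8}$$

The search first learns the status of antennas $1,\dots,r$. If $(A,B)$ decides these antennas correctly, then its $2^r$ *copies* $(A\setminus J,B\setminus J)$, for $J\subseteq[r]$, are distinct nodes with the same label.

**Algorithm 1: Main Algorithm**

1. Run the screening procedure. If $Z\le T+3^r$, evaluate all of $\mathcal F$ and go to Step 5. Otherwise $2^N\ge Z>2^r$, so $r<N$.
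2. Query all $3^r$ nodes with $A\cup B\subseteq[r]$. Each on/off pattern on $[r]$ determines labels for these nodes. Choose a pattern that agrees with the most answers.
3. Give weight 1 to each member of $\mathcal F$ that has this pattern. Consider the binary tree rooted at the pattern that decides antennas $r+1,\dots,N$ in order. The weight of a node is the total weight of its selections.
4. Repeat the following $T$ times, stopping early if the total weight becomes zero.
   - Descend from the root through heavier children until the node has depth $N$ or at most $2/3$ of the total weight.
   - At depth $N$, evaluate the node's selection and set its weight to zero.
   - Otherwise, query an unused copy of the node. If none remains, take the majority answer of its copies. Multiply the weights of all selections that contradict the answer by $\sqrt{(1-\rho)/\rho}$.
5. Return the best selection evaluated and its beamformer.

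The weights need not be stored individually. The nodes reached in Step 4 are nested or disjoint, so all node weights follow from the counts of Section III-B with a number of operations polynomial in $N$ and $T$.

### C. Performance Characterizations

**Theorem 2.** *Suppose that Assumption 2 holds.*

*(a) For every feasible BF or RBF instance, Algorithm 1 returns an optimal solution with probability at least $1-\delta$. The number of visited nodes is at most*
$$2+\min\{Z,\,T+3^r\}\le\frac{\log(2Z/\delta)}{c_\rho}+O_\rho\big(\log^{1.6}(T/\delta)\big),$$
*where $Z\le\binom NL$.*

*(b) If Assumption 1 also holds, the expected number of visited nodes is*
$$O_\rho\big(CM^2\log(2M)+\log^{1.6}(2/\delta)\big).$$

The proof is in Appendix D.

To compare part (a) with (2), fix $\rho$ and take $\delta=e^{-\sqrt N}$. The success probability is then at least $1-e^{-\sqrt N}$, and the node count is at most $(\log2/c_\rho+o(1))N$. For $\rho\ge0.93$ the leading coefficient is below $3.9$, whereas that of (2) is $4\rho/(2\rho-1)>4$. In this range, both bounds in (2) are improved for large $N$ on every instance.

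Theorem 2 also applies when $L$ is much smaller than $N$. Consider BF under i.i.d. Rayleigh fading, with all parameters other than $N$ and $L$ fixed. Taking $\chi$ of order $N/L$ gives an expected count of
$$O\big(\min\{(N/L)^c,\ L\log(eN/L)\}\big)=O\big(N^{c/(c+1)}\log N\big)$$
for an absolute constant $c$. This is sublinear in $N$, uniformly in $L$.

**Remark 2.** Three qualifications apply.

- Algorithm 1 queries different nodes from those generated by the branching rule of [1]. The classifier must have accuracy $\rho$ on these nodes. Theorem 1 needs no classifier.
- We improve the node count and the probability of optimality in [1, Theorem 2]. We make no new claim about its bound on the training loss.
- The bounds count nodes, not running time. The regularity test uses $C^M$ sorts, and for RBF the root relaxation is a convex program whose objective is itself a fixed-array RBF value. The constants are not optimized, and $u_0$ is not explicit.

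## V. Conclusion and Discussion

For fading channels with a fixed number of users and a fixed fraction of active antennas, joint (R)BF&AS can be solved exactly with a bounded expected number of nodes, however large the array. A classifier of any accuracy above $1/2$ reduces the dependence on $M$ from exponential to polynomial, at an arbitrarily small risk of suboptimality.

It remains open whether the exponent $M^2\log(2M)$ can be lowered and whether the restriction on $\varepsilon_m$ can be removed. The results are theoretical, and we report no simulations.

## Appendix A: Proof of Lemma 1

### A. The BF Case

Write $f_0,\Lambda_0,D_0$ for the quantities at $u=0$. Rotating the phase of a column of $Y$ changes neither the objective nor the constraints in (3). Hence $f_0(G)$ is the minimum of $\operatorname{Tr}(Y^HG^{-1}Y)$ over the closed convex set
$$\mathcal Y=\{Y:\operatorname{Re}Y_{mm}\ge\phi_m(Y)\ \forall m\},\qquad\phi_m(Y)=\sqrt{\gamma_m\Big(\sigma_m^2+\sum_{\ell\ne m}|Y_{m\ell}|^2\Big)}.$$
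The minimizer $Y$ is unique by strict convexity. Its diagonal is real, since otherwise a rotation would give a second minimizer. Put $V=G^{-1}Y$, and let $Y',V'$ correspond to $G'$.

Completing the square gives, for any $\tilde Y$,
$$\operatorname{Tr}(\tilde Y^HG'^{-1}\tilde Y)=f_0(G)-\langle VV^H,G'-G\rangle+2\langle V,\tilde Y-Y\rangle+\|G'^{-1/2}(\tilde Y-G'V)\|_F^2 .$$
Optimality of $Y$ gives $\langle V,Y'-Y\rangle\ge0$. Substituting $\tilde Y=Y'$ and $\tilde Y=Y$ bounds $f_0(G')$ from below and above to first order. This shows that $f_0$ is differentiable, with $\Lambda_0(G)=VV^H$. On $\mathcal G$, the same substitutions give
$$D_0(G',G)\ge2\langle V,Y'-Y\rangle+a\|V'-V\|_F^2,\tag{9}$$
$$D_0(G',G)\le\|(G'-G)V\|_F^2/a\le\|\Lambda_0(G)\|_2\|G'-G\|_F^2/a .$$

The matrix $\operatorname{diag}(\sqrt{\gamma_m}\sigma_m)$ is feasible, so $a\|V\|_F^2\le f_0(G)\le M\chi^2/a$. This proves the trace bound in (a). Since
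$$\|V'V'^H-VV^H\|_F\le(\|V\|_F+\|V'\|_F)\|V'-V\|_F,$$
part (b) follows.

It remains to bound $VV^H$ from below. Slater's condition holds, so the Karush–Kuhn–Tucker (KKT) conditions give
$$2V=\sum_m\mu_m\nabla\big(\operatorname{Re}Y_{mm}-\phi_m(Y)\big),\qquad\mu_m\ge0,\tag{10}$$
with complementary slackness. Put $\lambda_m=\mu_m\gamma_m/(2\phi_m(Y))$. Then $V_{mm}=\lambda_mY_{mm}/\gamma_m$, and $V_{m\ell}=-\lambda_mY_{m\ell}$ for $\ell\ne m$. With $d_m=(1+1/\gamma_m)Y_{mm}\ge1/\chi$, this reads
$$(I+\operatorname{diag}(\lambda)G)V=\operatorname{diag}(\lambda)\operatorname{diag}(d).$$

The matrix multiplying $V$ is invertible. If some $\lambda_m$ were zero, column $m$ of $V$ would vanish, and so would column $m$ of $Y$. This contradicts feasibility. Thus all multipliers are positive, all constraints are active, and
$$V=(\operatorname{diag}(\lambda)^{-1}+G)^{-1}\operatorname{diag}(d).$$
Compare diagonal entries and use $(P^{-1})_{mm}\ge1/P_{mm}$ for $P\succ0$. This gives
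$$\lambda_m\ge\frac{1+\gamma_m}{\lambda_m^{-1}+G_{mm}},\qquad\text{so}\qquad\lambda_m\ge\frac{\gamma_m}{G_{mm}}\ge\chi^{-2}.$$
The smallest singular value of $V$ is therefore at least $1/(\chi^3+\chi^2)$. This proves (a).

### B. Strong Convexity of $f_0$

In this subsection, constants may depend on $M$ and $\chi$ in any way. All constraints are active at both $Y$ and $Y'$, so (10) gives
$$2\langle V,Y'-Y\rangle=\sum_m\mu_m\big[\phi_m(Y')-\phi_m(Y)-\langle\nabla\phi_m(Y),Y'-Y\rangle\big].$$
The $\mu_m$ are bounded away from zero, and $Y,Y'$ are bounded. On bounded sets, $\phi_m$ is strongly convex and Lipschitz in the off-diagonal entries of row $m$. Since the diagonal entries equal the values of $\phi_m$, the displayed sum is at least a positive constant times $\|Y'-Y\|_F^2$.

Now $(G'-G)V=(Y'-Y)-G'(V'-V)$, and $V^{-1}$ is bounded. By (9), there is $\theta=\theta(M,\chi)\in(0,1]$ such that
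$$D_0(G',G)\ge\theta\|G'-G\|_F^2\qquad\text{on }\mathcal G.\tag{11}$$

### C. The RBF Case

We use the classical sensitivity theorem [20], which follows from the implicit function theorem. Consider a program whose data are smooth in its variables and parameters. Suppose a KKT point has linearly independent active gradients and positive active multipliers, and satisfies the second-order sufficient condition. Then, for nearby parameters, there is exactly one nearby KKT point, and it depends smoothly on the parameters.

Restrict (3) to matrices with real nonnegative diagonal, and work near a BF minimizer. Write $\psi_m(y)=yJ_my^H-\sigma_m^2$, where $J_m$ is diagonal and invertible. The $m$th constraint becomes
$$\psi_m(Y(m,:))+u_m\min_{\|x\|_2\le1}\big[2\operatorname{Re}(x^Hb_m)+u_mx^HQ_mx\big]\ge0,\tag{12}$$
where
$$b_m=G^{-1/2}YJ_mY(m,:)^H,\qquad Q_m=G^{-1/2}YJ_mY^HG^{-1/2}.$$

The BF minimizer is invertible, so $b_m\ne0$. At $u_m=0$, the inner problem has the unique minimizer $-b_m/\|b_m\|_2$. Its multiplier is positive and its Lagrangian Hessian is positive definite. Global minimizers for nearby data converge to this point. By the sensitivity theorem, the left side of (12) is smooth in all its arguments near $u_m=0$.

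Divide (12) by the positive smooth function $(Y_{mm}+\phi_m(Y))/\gamma_m$. At $u=0$, the outer problem is now the convex program of Subsection A. Its constraint gradients are nonzero and involve disjoint rows, its multipliers are positive, and its objective is strongly convex. The sensitivity theorem gives a smooth branch of KKT points.

This branch is globally optimal for nearby parameters. Global minimizers exist by coercivity, satisfy the BF constraints (take $x=0$), and have objective no larger than that of the branch. As the parameters converge, they therefore converge to the unique BF minimizer. They are then nearby KKT points, so they lie on the branch.

Consequently, for $u\ge0$, $f$ agrees locally with a smooth function of $(G,u,\gamma,\sigma)$. By compactness, $f\to f_0$ in $C^2(\mathcal G)$ as $u\to0$, uniformly over the allowed $\gamma,\sigma$. Choose $u_0$ so that, on $\mathcal G$, the Hessian of $f-f_0$ has operator norm at most $\theta$ and
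$$\tfrac12\Lambda_0\preceq\Lambda\preceq\tfrac32\Lambda_0 .$$
By (11), $\frac12D_0\le D\le\frac32D_0$. Also,
$$\|\Lambda(G')-\Lambda(G)\|_F^2\le2\|\Lambda_0(G')-\Lambda_0(G)\|_F^2+2\theta^2\|G'-G\|_F^2\le CM\,D_0(G',G).$$
Both parts of the lemma thus carry over, with constants changed by absolute factors. ∎

## Appendix B: Proof of Lemma 2

**(a)** By convexity and (6), every selection $S$ satisfies
$$N\big(f(G_S)-f(\bar G)\big)\ge\sum_n(\bar z_n-\mathbf 1_S(n))(s_n-\tau)=\sum_{n\in S\triangle\hat S}|s_n-\tau| .$$
If $S$ is optimal, the left side is at most $\Delta$. Hence $S\in\mathcal F$.

**(b)** We have
$$L\tau\le\sum_n\bar z_ns_n=N\langle\Lambda,\bar G\rangle\le N\chi\operatorname{Tr}\Lambda,$$
so $\tau\le CM$. Each fractional coordinate has $s_n=\tau$. By Lemma 1(a), it therefore has $\|g_n\|_2^2\le CM$.

In a rounding step, the admissible shifts form an interval of length at most 1 that contains zero. A mean-zero distribution on its two endpoints has variance at most $1/4$. Under this distribution, $\|G(z)-\bar G\|_F^2$ increases in expectation by at most
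$$\frac{\|g_ig_i^H-g_jg_j^H\|_F^2}{4N^2}\le\frac{CM^2}{N^2},$$
where $i,j$ are the two coordinates. The better endpoint does at least as well.

There are at most $M^2+1$ steps, so $\|G_{\hat S}-\bar G\|_F^2\le CM^4/N^2$. Also $\langle\Lambda,G_{\hat S}-\bar G\rangle=0$, since mass moves only between equal scores. Lemma 1(b) gives
$$\Delta\le CM^4\|\Lambda\|_2/N .$$
Each floor in (7) loses less than 1. Hence every $S\in\mathcal F$ has $\sum_{n\in S\triangle\hat S}|s_n-\tau|\le2\Delta$. ∎

## Appendix C: Proof of Theorem 1

Part (a) follows from Lemma 2(a) and the definition of $\mathcal F$.

For part (b), if $L<2M$, then $Z\le\binom NL\le(e\chi)^{2M}$ and we are done. Assume from now on that $L\ge2M$.

### A. Irregular Instances

Fix a selection $S$ and a unit vector $v$. Given $H_0$, the vector $H_Sv$ has density at most $\pi^{-L}$ on $\mathbb C^L$. Thus
$$\Pr(\|H_Sv\|_2^2<4aN)\le(4aN)^L/L!\le(4ea\chi)^L .$$
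A union bound over $S$ and $\mathcal V$ gives
$$\begin{aligned}\mathbb E[Z\mathbf 1_{\rm irregular}]&\le\binom NL\Pr(\text{irregular})\\&\le\binom NL2^{-N}+\binom NL^2(9\chi/a)^{L/2}(4ea\chi)^L\\&\le1+\big(12e^3\chi^{7/2}\sqrt a\big)^L\le2 .\end{aligned}$$

### B. Reduction to Sets of Near-Threshold Antennas

For a regular instance, choose $n_0$ with $\bar z_{n_0}>0$ and $s_{n_0}=\tau$. Let $R$ consist of $n_0$ and the fractional coordinates, so that $|R|\le M^2+2$.

For $U\subseteq[N]$, let $E_U$ be the event that the instance is regular, $U\cap R=\emptyset$, and
$$\sum_{n\in U}|s_n-\tau|\le\omega\|\Lambda\|_2/N.\tag{13}$$
A selection $S$ is determined by $S\cap R$ and $(S\triangle\hat S)\setminus R$. Lemma 2(b) therefore gives
$$\mathbb E[Z\mathbf 1_{\rm regular}]\le2^{M^2+2}\sum_U\Pr(E_U).\tag{14}$$
We claim that, for $|U|=k\ge1$,
$$\Pr(E_U)\le(k+1)\,(CM^{11}k^2)^{M^2}\,\frac{(8\omega/N)^k}{k!}.\tag{15}$$

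### C. Proof of the Claim

Condition on $H_0$ and on the rows outside $U$. Call a value of the rows in $U$ a *completion* if it makes $E_U$ occur. For each completion define
$$j=\sum_{n\in U}\bar z_n\in\{0,\dots,k\},\qquad X=\sum_{n\in U}\bar z_ng_ng_n^H,\qquad\Gamma=\sum_{n\notin U}\bar z_ng_ng_n^H .$$
By (13) and Lemmas 1(a) and 2(b),
$$\sum_{n\in U}(s_n+\tau)\le CM^5k,\qquad\|X\|_F\le\sum_{n\in U}\|g_n\|_2^2\le CM^5k.\tag{16}$$

*1) Stability of $\Lambda$.* Take two completions with the same $j$, and mark the second by primes. Outside $U$ they have the same rows, and both $\bar z$ and $\bar z'$ sum to $L-j$ there. By (6), each maximizes its own total score among vectors in $[0,1]^{[N]\setminus U}$ with this sum. Hence
$$\langle\Lambda,\Gamma-\Gamma'\rangle\ge0,\qquad\langle\Lambda',\Gamma'-\Gamma\rangle\ge0 .$$
Since $N\bar G=X+\Gamma$, Lemma 1(b) gives
$$\frac{\|\Lambda-\Lambda'\|_F^2}{CM}\le D(\bar G',\bar G)+D(\bar G,\bar G')=\langle\Lambda-\Lambda',\bar G'-\bar G\rangle\le\frac{\langle\Lambda-\Lambda',X'-X\rangle}N .$$
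Thus $\|\Lambda-\Lambda'\|_F\le CM\|X-X'\|_F/N$. As $\Lambda\succeq I/C$, it follows that
$$(1-\eta)\Lambda\preceq\Lambda'\preceq(1+\eta)\Lambda,\qquad\eta=CM\|X-X'\|_F/N.\tag{17}$$

*2) Stability of $\tau$.* Because $n_0\notin U$, (6) implies that fewer than $L-j$ scores outside $U$ exceed $\tau$. It also implies that at least $L-j$ of them are at least $\tau$. So $\tau$ is the $(L-j)$th largest score outside $U$, and the same holds for $\tau'$. Order statistics are monotone and positively homogeneous. For $\eta\le1$, (17) therefore gives $|\tau'-\tau|\le\eta\tau$.

*3) Covering.* The Hermitian matrices form a real space of dimension $M^2$. Partition the ball for $X$ given by (16) into at most $(CM^{11}k^2)^{M^2}$ cells of diameter at most $1/(C_1M^6k)$. Take $C_1=\chi^{O(1)}$ large enough that any two completions with the same $j$ and the same cell satisfy
$$\eta\le\tfrac12,\qquad\eta\sum_{n\in U}(s_n+\tau)\le\|\Lambda\|_2/N .$$
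This is possible by (16), (17) and $\|\Lambda\|_2\ge1/C$.

For each pair of $j$ and a cell that is attained, fix one representative completion, with values $(\Lambda',\tau')$. The rows $g_n$ of any completion with that pair satisfy
$$\sum_{n\in U}|g_n^H\Lambda'g_n-\tau'|\le\sum_{n\in U}|s_n-\tau|+\eta\sum_{n\in U}(s_n+\tau)\le\frac{4\omega\|\Lambda'\|_2}N.\tag{18}$$
The last step uses $\omega\ge1$ and $\|\Lambda\|_2\le2\|\Lambda'\|_2$.

*4) Anti-concentration.* Under the conditioning, each representative pair $(\Lambda',\tau')$ is fixed. The rows in $U$ are independent shifted standard complex Gaussians.

Let $v$ be a top unit eigenvector of $\Lambda'$. Then $g_n^H\Lambda'g_n/\|\Lambda'\|_2$ is the sum of $|v^Hg_n|^2$ and an independent variable. The density of $v^Hg_n$ is at most $1/\pi$, and the annulus $\{t\le|\zeta|^2\le t+h\}$ has area $\pi h$. Each of these $k$ independent normalized scores therefore has density at most 1.

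Condition (18) places them in an $\ell_1$ ball of radius $4\omega/N$, whose volume is $(8\omega/N)^k/k!$. A union bound over $j$ and the cells proves (15).

### D. Summation

We use $\binom Nk\le N^k/k!$, $k+1\le2^k$ and $k^{2M^2}\le(2M^2)^{2M^2}e^k$. By (15),
$$\sum_U\Pr(E_U)\le1+(CM^{15})^{M^2}\sum_{k\ge1}\frac{(16e\omega)^k}{(k!)^2}\le1+(CM^{15})^{M^2}\exp\big(8\sqrt{e\omega}\big).$$
The last step uses $\sum_kx^k/(k!)^2\le e^{2\sqrt x}$. Since $\sqrt\omega\le CM^2$, the theorem follows from (14) and Subsection A. ∎

## Appendix D: Proof of Theorem 2

### A. Proof of (a)

Screening visits at most two nodes, Step 2 visits $3^r$, and Step 4 visits at most $T$. By the minimality of $r$ in (8), $2^r=O_\rho(\log(T/\delta))$. Since $\log_23<1.6$, the node bound follows.

If Step 1 evaluates all of $\mathcal F$, the output is optimal. Otherwise $Z>1$, so $A^\star\in\mathcal F$. We bound the probability that $A^\star$ is never evaluated.

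Consider an idealized run with three changes:

- Queries to nodes that are not inner return their true labels.
- Step 3 uses the true pattern of $A^\star$ on $[r]$.
- A node whose copies are exhausted receives its true label.

No node is queried twice in this run. Copies in Step 4 decide some antenna beyond $r$, so they differ from the nodes of Step 2. Copies of different tree nodes differ on the antennas beyond $r$. Hence every answer is correct with conditional probability at least $\rho$. By the Azuma–Hoeffding inequality, the probability that at most half of $n$ such answers are correct is at most $e^{-\beta^2n/2}$.

The first change matters only if the queried node contains $A^\star$ alone. In that case the actual run evaluates $A^\star$ and succeeds. Until such a success, the two runs agree unless one of the following events occurs in the idealized run.

*1) A wrong pattern wins in Step 2.* A wrong pattern and the true one assign opposite labels to at least $2^r$ of the queried nodes. Indeed, fix an antenna on which they differ. Each pattern has $2^{r-1}$ restrictions that decide this antenna, and these are inconsistent with the other pattern. The wrong pattern can win only if at most half of the answers on the oppositely labeled nodes are correct. The total probability is at most $2^r\exp(-\beta^22^{r-1})$.

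*2) A majority is wrong in Step 4.* For each $i\le T$, apply the same inequality to the copies of the $i$th distinct node reached. If fewer than $2^r$ copies are used, pad the sequence with correct answers. The total probability is at most $T\exp(-\beta^22^{r-1})$.

By (8), these two events together have probability at most $\delta/2$.

It remains to analyze Step 4 of the idealized run. Let $\Phi_t$ be the total weight after $t$ rounds divided by the weight of $A^\star$. Set $\Phi_t=0$ once $A^\star$ has been evaluated. Then $\Phi_0\le Z$, and $\Phi_t\ge1$ as long as $A^\star$ has not been evaluated.

The node reached in any round carries more than $1/3$ of the weight. An evaluation round therefore multiplies $\Phi_t$ by at most $2/3\le e^{-c_\rho}$.

In any other round, the node splits the selections into two sides. The side without $A^\star$ carries a fraction $\mu\ge1/3$ of the weight. Put $\vartheta=\sqrt{(1-\rho)/\rho}$. A correct answer multiplies $\Phi_t$ by at most $1-\mu+\mu\vartheta$, and a wrong answer by at most $1-\mu+\mu/\vartheta$. The conditional expectation of this factor is at most
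$$1-\mu\big(1-2\sqrt{\rho(1-\rho)}\big)\le e^{-c_\rho}.$$

Thus $\Pr(\Phi_T\ge1)\le Ze^{-c_\rho T}\le\delta/2$. The actual run fails with probability at most $\delta$.

### B. Proof of (b)

By Jensen's inequality and Theorem 1(b),
$$\mathbb E[T]\le1+\frac{\log(2\,\mathbb E[Z]/\delta)}{c_\rho}\le1+\frac{CM^2\log(2M)+\log(2/\delta)}{c_\rho}.$$
Since $\log^{1.6}(T/\delta)=O\big(T+\log^{1.6}(2/\delta)\big)$, the claim follows from part (a). ∎
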